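# Listing Minimally Identifiable Classes in Kolmogorov Numberings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Jain showed that in every Kolmogorov numbering some infinite class of functions has finitely identifiable minimal programs, while no infinite r.e. class has even co-learnable minimal programs. We ask what it takes to list such a class. Fix a Kolmogorov numbering, a co-learner and a probabilistic listing algorithm, and count only the runs in which every listed function has its minimal program co-learned. We prove that the expected number of listed functions is finite, and that this is sharp for some Kolmogorov numbering. For general Gödel numberings we obtain a series criterion in terms of the permitted size overhead. For finite identification and co-learning we also characterize the oracles which list an infinite class in some Kolmogorov numbering, and those which do so in every one. The halting problem always suffices, and a Martin-Löf random oracle suffices only if it computes the halting problem.

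## 1 Introduction

A learning machine receives the values $f(0),f(1),\ldots$ of a recursive function and outputs programs. In **Ex**-identification [Gol67] the outputs must converge to a program for $f$. In **FIN**-identification the first program output must be correct. In **CoLearn**-identification [FKS94] the machine must output all programs except one, and the omitted program must compute $f$. Freivalds [Fre75] added the demand that the program found be the least one for $f$. The resulting criteria depend on the numbering $\psi$ of the programs, and are written $\mathbf{Min}_\psi\mathbf{Ex}$, $\mathbf{Min}_\psi\mathbf{FIN}$ and $\mathbf{Min}_\psi\mathbf{CoLearn}$.

Freivalds and Jain [FJ95], building on [Fre91], studied these criteria for Kolmogorov numberings. By their Theorem 1, $\mathbf{Min}_\psi\mathbf{FIN}$ contains an infinite class whenever $\psi$ is a Kolmogorov numbering. The proof uses the pigeonhole principle and gives no way of producing the members of the class. Their Theorem 5 shows that no algorithm can do so, even for co-learning. Their Theorems 4 and 6 give, in specially chosen Kolmogorov numberings, an infinite r.e. class for **Ex** and an infinite class with a co-r.e. set of programs for **FIN**.

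What, then, is needed to list an infinite minimally identifiable class? In particular, is a fair coin enough? We obtain the following answers.

* **Coin tossing fails for co-learning in every Kolmogorov numbering.** For a fixed co-learner, even the expected size of a correct list is finite (Theorem 1). In a suitable Kolmogorov numbering this cannot be improved by any unbounded recursive factor (Theorem 3).
* **The threshold is exact.** Allow the numbering to exceed the linear bound by a recursive nondecreasing factor $g(n)$ at size $n$, and let $a$ be recursive. Coin tossing can list a co-learnable class with $a(n)$ minimal programs of each large size $n$, in some such numbering, iff $\sum_n a(n)/g(n)<\infty$ (Theorem 2). Here size is measured after discounting the factor $g$.
* **The halting problem always suffices.** Theorem 6 of [FJ95] holds in every Kolmogorov numbering (Theorem 4). For **FIN** and **CoLearn**, the oracles that suffice in some, or in every, Kolmogorov numbering can be described without reference to learning (Theorem 5).
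* **For Ex the answer depends on the numbering.** There is a Kolmogorov numbering in which almost all oracles, and all oracles strictly below the halting problem, fail even for **Ex** (Theorem 6).

The closest earlier work on the probabilistic question concerns Kolmogorov complexity. Levin [Lev13] and Stephan [Ste06] defeat a probabilistic algorithm by repeatedly making its likely outputs wrong. Bienvenu and Porter [BP16] develop this method. They treat sequences of sets of complex strings with prescribed lengths and cardinalities, and give a series criterion for bounded diagonally nonrecursive functions. Epstein [Eps21] shows that large samples contain atypical members, with bounds that carry logarithmic error terms. Lemma 1 below belongs to this line of work. It lets the algorithm choose the sizes and the number of its outputs as it runs, and its potential function avoids any logarithmic loss. Both features are needed for Theorem 1.

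## 2 Notation

We follow [Rog67] for recursion theory and [DH10] for randomness. $N$ is the set of natural numbers and $\mathcal R$ is the set of total recursive functions. We write $f[n]$ for the first $n$ values of $f$, and $|i|$ for the least $n$ with $i<2^n$. The function $f_j$ has value $j$ at $0$ and value $0$ elsewhere. $K$ is the halting problem, so the $\Sigma_2$ sets are the sets r.e. in $K$.

A *numbering* is a partial recursive function $\psi$ of two variables, and $\psi_i=\lambda x.\psi(i,x)$. A *reduction* of $\eta$ to $\psi$ is a recursive $h$ with $\eta_i=\psi_{h(i)}$ for all $i$. If every numbering has a reduction to $\psi$, then $\psi$ is a *Gödel numbering*. If the reduction can always be chosen with $h(i)\le c(i+1)$ for some constant $c$, then $\psi$ is a *Kolmogorov numbering*. We fix a Kolmogorov numbering $\varphi$.

$\mathrm{MinProg}_\psi(f)$ is the least $i$ with $\psi_i=f$. We put $\mathrm{MIN}_\psi=\{p\mid(\forall q<p)[\psi_q\ne\psi_p]\}$.

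Let $\kappa(x)=\min\{i\mid\varphi_i(0)=x\}$. For $c\ge1$, the set of $c$-incompressible numbers is
$$\mathrm{INC}_c=\{x\mid x\le c(\kappa(x)+1)\}.$$
This set is co-r.e. Since $\kappa$ is one to one, for each $y>0$ fewer than $y/2$ numbers below $y$ lie outside $\mathrm{INC}_2$.

A set $H$ is *homogeneous* for $S_0,\ldots,S_{m-1}$ if each $S_i$ either contains $H$ or is disjoint from it.

$X$ and $A$ range over oracles, viewed as infinite binary sequences. $\Pr$ is the fair coin measure, and $\mathrm E[Y;\,G]$ is the integral of $Y$ over the event $G$. We use two facts about a Martin-Löf random oracle $A$.

* (Solovay; see [DH10].) If $O_0,O_1,\ldots$ are uniformly effectively open and $\sum_n\Pr(O_n)<\infty$, then $A$ lies in only finitely many $O_n$.
* (Franklin and Ng [FN11].) Suppose $V,O_0,O_1,\ldots$ are uniformly effectively open, $\Pr(O_n-V)\le2^{-n}$ for all $n$, and $A\in\bigcap_n(O_n-V)$. Then $K\le_TA$.

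## 3 Learning Paradigms

### 3.1 Minimal Identification

A *learning machine* $\mathbf M$ is a total recursive map from finite initial segments to $N\cup\{?\}$.

**Definition 1** [Fre75, FJ95] Let $\psi$ be a Gödel numbering, $f\in\mathcal R$ and $p=\mathrm{MinProg}_\psi(f)$.

(a) $f\in\mathbf{Min}_\psi\mathbf{Ex}(\mathbf M)$ iff $\mathbf M(f[n])=p$ for all but finitely many $n$.

(b) $f\in\mathbf{Min}_\psi\mathbf{FIN}(\mathbf M)$ iff $\mathbf M$ on $f$ outputs ? finitely many times and from then on outputs $p$.

(c) $f\in\mathbf{Min}_\psi\mathbf{CoLearn}(\mathbf M)$ iff $N-\{\mathbf M(f[n])\mid n\in N\}=\{p\}$.

(d) For each of these criteria $\mathbf I$, $\mathbf{Min}_\psi\mathbf I=\{\mathcal C\mid(\exists\mathbf M)[\mathcal C\subseteq\mathbf{Min}_\psi\mathbf I(\mathbf M)]\}$.

A finite learner yields a co-learner, which waits for the conjecture $p$ and then enumerates $N-\{p\}$. Negative results for **CoLearn** therefore apply to **FIN**.

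**Proposition 1** *For every Gödel numbering $\psi$ and machine $\mathbf M$, there is a partial recursive $\mu$ such that $\mu(i)=\mathrm{MinProg}_\psi(\varphi_i)$ whenever $\varphi_i\in\mathbf{Min}_\psi\mathbf{CoLearn}(\mathbf M)$.*

PROOF. Let $h$ reduce $\varphi$ to $\psi$. Run $\mathbf M$ on $\varphi_i$ until exactly one number $\le h(i)$ has not been output, and let $\mu(i)$ be that number. This is correct because $\mathrm{MinProg}_\psi(\varphi_i)\le h(i)$. ∎

### 3.2 Listing

**Definition 2** A *lister* is an oracle machine $W$ which, with oracle $X$, enumerates a set $W^X\subseteq N$. The class it lists is $\mathcal C^X=\{\varphi_i\mid i\in W^X\}$. An oracle $A$ *lists* $\mathcal C$ iff $\mathcal C=\mathcal C^A$ for some lister.

When $X$ is obtained by coin tossing, a lister is an arbitrary probabilistic enumeration procedure. It need not halt or announce that its list is complete.

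### 3.3 Overhead

**Definition 3** An *overhead* is a nondecreasing recursive function $g$ with $g(0)\ge1$. Relative to $g$, the *level* $\mathrm{lev}(p)$ of a number $p$ is the least $n$ with $p<2^ng(n)$. A numbering $\psi$ *has overhead* $g$ iff for every numbering there are a reduction $h$ to $\psi$ and a constant $d$ such that $\mathrm{lev}(h(i))\le|i|+d$ for all $i$.

We write $J_n$ for the set of numbers of level $n$. Note that
$$2^{n-1}g(n)\le\mathrm{card}(J_n)\le2^ng(n).\tag{1}$$

For $g\equiv1$ we have $\mathrm{lev}(p)=|p|$, and the numberings with this overhead are exactly the Kolmogorov numberings. Every Gödel numbering has some overhead: if $h$ reduces $\varphi$ to it, take $g(n)=1+\max\{h(i)\mid i<2^n\}$.

## 4 Results

In Lemmas 1 to 4 an overhead $g$ is fixed. For $x\in J_n$ let $w(x)=2^n/\mathrm{card}(J_n)$, and for a set $S$ let $w(S)=\sum_{x\in S}w(x)$.

**Lemma 1** *For every lister $D$ there are uniformly r.e. sets $U_1,U_2,\ldots$ such that, for each $k\ge1$,*

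*(a) $\mathrm{card}(U_k\cap J_n)\le2^{n-2k}$ for all $n$, and*

*(b) $\mathrm E[\,w(D^X);\ D^X\cap U_k=\emptyset\,]<\infty$.*

PROOF. Given $k$, let $L=3\cdot4^k$, and let $n_0$ be least with $(4/3)^{n_0}\ge L^2$. Then $3^{n/2}\le2^n/L$ for all $n\ge n_0$. For $s\ge n_0$ put
$$B_s=J_{n_0}\cup\cdots\cup J_s,\qquad\Delta_s=1/w(B_s).$$
Let $D^X_s$ consist of the members of $B_s$ enumerated into $D^X$ within $s$ steps. We may assume that it depends only on the first $s$ bits of $X$.

The construction maintains a finite set $U$ and a rational number $t$. During stage $s$, call $X$ *alive* if $D_s^X\cap U=\emptyset$. Write $u_n=\mathrm{card}(U\cap J_n)$ and $y^+=\max(y,0)$, and define
$$Y=\mathrm E[\,w(D_s^X);\ X\text{ alive}\,],\qquad Q=\sum_{n\ge n_0}3^{-n}\big((u_n-2^nt)^+\big)^2,$$
$$F=\Pr(X\text{ alive})+Q+Lt/2.$$
These are rational numbers computable from $s$, $U$ and $t$. The term $Q$ penalizes any level at which $U$ has more than $2^nt$ elements.

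Start with $U=\emptyset$ and $t=0$, so that $F=1$. Go to stage $n_0$.

> Begin stage $s$
>
> 1. If $Y\le L$, go to stage $s+1$.
> 2. Find $x\in B_s$ such that adding $x$ to $U$ and $\Delta_s$ to $t$ does not increase $F$.
> 3. Make these two changes and return to step 1.
>
> End stage $s$

We claim that step 2 always succeeds. Choose $x\in B_s$ at random, with probability $\Delta_sw(x)$. The expected decrease in $\Pr(X\text{ alive})$ is
$$\sum_{x\in B_s}\Delta_s\,w(x)\Pr(X\text{ alive and }x\in D^X_s)=\Delta_sY>\Delta_sL.$$

To estimate $Q$, fix $n$ with $n_0\le n\le s$. The event $x\in J_n$ has probability $2^n\Delta_s$. Let $z$ be its indicator minus $2^n\Delta_s$. Then $z$ has mean $0$ and variance at most $2^n\Delta_s$. The quantity $y=u_n-2^nt$ changes to at most $y+z$, and
$$\big((y+z)^+\big)^2\le(y^++z)^2.$$
So the expected increase in the $n$-th term of $Q$ is at most $3^{-n}2^n\Delta_s$. The terms with $n>s$ remain $0$. Hence the expected increase in $Q$ is at most $3\Delta_s$.

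The expected change in $F$ is therefore at most $\Delta_s(-L+3+L/2)$, which is negative. Some $x$ thus satisfies step 2, and a finite search finds it.

Passing to the next stage cannot increase $F$, since $D_s^X\subseteq D^X_{s+1}$. So $F\le1$ throughout, which gives $t\le2/L$ and $Q\le1$. Each pass through step 3 of stage $s$ adds the same positive amount to $t$, so every stage ends.

Let $U_k$ be the set of numbers ever put into $U$. It has no element of level below $n_0$. For $n\ge n_0$ we have at all times
$$u_n\le2^nt+3^{n/2}\le3\cdot2^n/L=2^{n-2k}.$$
This proves (a).

If $D^X\cap U_k=\emptyset$, then $X$ is alive at the end of every stage. Hence $\mathrm E[w(D^X_s);\,D^X\cap U_k=\emptyset]\le L$ for all $s$. The levels below $n_0$ have total weight less than $2^{n_0}$. By monotone convergence, the expectation in (b) is at most $L+2^{n_0}$. ∎

The next lemma is the standard fact that members of sparse r.e. sets have short descriptions.

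**Lemma 2** *Let $\psi$ have overhead $g$, let $\beta$ be a numbering, and let $U_1,U_2,\ldots$ be uniformly r.e. with $\mathrm{card}(U_k\cap J_n)\le2^{n-2k}$ for all $k,n$. There is a $d$ such that, for all $k$ and all $x\in U_k$, the function $\beta_x$ has a $\psi$-program of level at most $\mathrm{lev}(x)-k+d$.*

PROOF. A number $i$ has at most one representation
$$i=2^m+2^{m-k}+r\qquad\text{with }1\le k\le m\text{ and }0\le r<2^{m-k}.$$
For such $i$ let $\eta_i=\beta_x$, where $x$ is the $(r+1)$-st element of $J_{m+k}$ to appear in $U_k$. If there is no such representation or no such $x$, let $\eta_i$ be empty.

If $x\in U_k\cap J_n$, then $n\ge2k$, and $\beta_x=\eta_i$ for some $i$ with $|i|=n-k+1$. Now reduce $\eta$ to $\psi$ as in Definition 3. ∎

**Lemma 3** *Let $\psi$ have overhead $g$ and let $D$ be a lister. There is an r.e. set $U$ disjoint from $\mathrm{MIN}_\psi$ such that*
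$$\mathrm E\Big[\sum_{x\in D^X}\frac1{g(\mathrm{lev}(x))};\ D^X\cap U=\emptyset\Big]<\infty.$$

PROOF. Take the sets of Lemma 1 and apply Lemma 2 with $\beta=\psi$. Let $U=U_k$ for some $k>d$. For $x\in U$, the function $\psi_x$ has a program of lower level than $x$, so $x\notin\mathrm{MIN}_\psi$. The bound follows because $w(x)\ge1/g(\mathrm{lev}(x))$ by (1). ∎

**Theorem 1** *For every numbering $\psi$ with overhead $g$, every machine $\mathbf M$ and every lister,*
$$\mathrm E\Big[\sum_{f\in\mathcal C^X}\frac1{g(\mathrm{lev}(\mathrm{MinProg}_\psi(f)))};\ \mathcal C^X\subseteq\mathbf{Min}_\psi\mathbf{CoLearn}(\mathbf M)\Big]<\infty.$$
*In particular, if $\psi$ is a Kolmogorov numbering, then*
$$\mathrm E\big[\mathrm{card}(\mathcal C^X);\ \mathcal C^X\subseteq\mathbf{Min}_\psi\mathbf{CoLearn}(\mathbf M)\big]<\infty,$$
*and the oracles which list an infinite class in $\mathbf{Min}_\psi\mathbf{CoLearn}$ form a set of measure $0$.*

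PROOF. Let $W$ be the lister and let $\mu$ be as in Proposition 1. Put $D^X=\{\mu(i)\mid i\in W^X,\ \mu(i)\text{ defined}\}$, and take $U$ from Lemma 3.

If $\mathcal C^X\subseteq\mathbf{Min}_\psi\mathbf{CoLearn}(\mathbf M)$, then $D^X$ is exactly the set of minimal programs of the members of $\mathcal C^X$. So $D^X\cap U=\emptyset$, and Lemma 3 gives the first bound. The second is the case $g\equiv1$. The last assertion follows because there are only countably many listers and machines. ∎

For the converse results we use numberings modelled on those in Theorems 6 and 7 of [FJ95].

**Lemma 4** *There are a numbering $\psi$ with overhead $g$ and an r.e. set of "spoiled" numbers with the following properties.*

*(a) If $j$ is not spoiled, then $\mathrm{MinProg}_\psi(f_j)=j$.*

*(b) At most $\min(2^{n+1},\,2^{n-2}g(n))$ members of $J_n$ are spoiled.*

PROOF. The function $\pi(i)=8(i+1)g(|i|)$ is strictly increasing. Let $\psi_{\pi(i)}=\varphi_i$, and let $\psi_j=f_j$ for $j$ outside the range of $\pi$. Since $\mathrm{lev}(\pi(i))\le|i|+4$ and $\varphi$ is a Kolmogorov numbering, $\psi$ has overhead $g$.

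Say that $i$ *spoils* $j$ if $\pi(i)=j$, or if $\pi(i)<j$ and $\varphi_i(0)=j$. Part (a) is immediate.

Each $i$ spoils at most two numbers. If $i$ spoils a member of $J_n$, then $\pi(i)<2^ng(n)$. There are at most $2^n$ such $i$, because $i\ge2^n$ implies $\pi(i)>2^ng(n)$. There are also at most $2^{n-3}g(n)$ of them, because the values of $\pi$ are distinct positive multiples of $8$. This proves (b). ∎

**Theorem 2** *Let $g$ be an overhead and let $a$ be recursive. Call a class $a$-rich if, for all but finitely many $n$, at least $a(n)$ of its members have a minimal $\psi$-program of level $n$. The following are equivalent.*

*(a) There are a numbering $\psi$ with overhead $g$ and a lister such that, with positive probability, $\mathcal C^X$ is an $a$-rich class in $\mathbf{Min}_\psi\mathbf{CoLearn}$.*

*(b) There are a numbering $\psi$ with overhead $g$ and a lister such that, for every Martin-Löf random $X$, $\mathcal C^X$ is an $a$-rich class in $\mathbf{Min}_\psi\mathbf{FIN}$.*

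*(c) $\sum_n a(n)/g(n)<\infty$.*

PROOF. Clearly (b) implies (a).

Suppose (a) holds. Then a single machine succeeds on an $a$-rich class $\mathcal C^X$ for a set of $X$ of positive measure. By Theorem 1, the sum appearing there is finite for some such $X$. That sum is at least a tail of $\sum_n a(n)/g(n)$, so (c) holds.

Suppose (c) holds, and take $\psi$ from Lemma 4. Fix $n_0\ge2$ such that $a(n)\le g(n)$ for all $n\ge n_0$. For such $n$, let $J_n'$ be the longest initial part of $J_n$ whose cardinality is a power of $2$. By (1),
$$\mathrm{card}(J_n')\ge2^{n-2}g(n)\ge a(n).$$
Using fresh bits of $X$, the lister chooses a uniformly random starting point in $J'_n$. It picks $a(n)$ cyclically consecutive members $j$ of $J'_n$ from that point on, and lists the corresponding functions $f_j$.

Each pick is uniformly distributed on $J_n'$. By Lemma 4(b), the probability that some pick at level $n$ is spoiled is at most $8a(n)/g(n)$. These events are uniformly effectively open, so a Martin-Löf random $X$ produces only finitely many spoiled picks. Then $\mathcal C^X$ is $a$-rich. It is $\mathbf{Min}_\psi\mathbf{FIN}$-identified by the machine which outputs $f(0)$, corrected by a finite table for the spoiled picks. ∎

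For example, one minimal program of each large level can be obtained with an overhead of order $n\log^2n$, but not with one of order $n\log n$.

We next show that the finite expectation in Theorem 1 cannot be improved. The device of guessing how many numbers will be enumerated goes back to Barzdin [Bar68].

**Theorem 3** *There are a Kolmogorov numbering $\psi$ and a machine $\mathbf M$ with the following property. For every unbounded recursive $q$, some lister lists only finite classes and satisfies*
$$\mathrm E\big[\mathrm{card}(\mathcal C^X)\cdot q(\mathrm{card}(\mathcal C^X));\ \mathcal C^X\subseteq\mathbf{Min}_\psi\mathbf{FIN}(\mathbf M)\big]=\infty.$$

PROOF. Take $\psi$ from Lemma 4 with $g\equiv1$, and let $\mathbf M$ output $f(0)$ as its only program.

Given $m\ge1$, choose $n$ with $m\le2^{n-2}<2m$. Of the $2^{n-1}$ members of $J_n$, at most $2^{n-2}$ are spoiled. Guess their number $b$ by tossing $n-1$ coins, and wait until $b$ spoiled members have appeared. Then list $f_j$ for $m$ of the remaining $j\in J_n$, if there are that many. With probability greater than $1/(4m)$ the guess is right. In that case exactly $m$ functions are listed, and all are in $\mathbf{Min}_\psi\mathbf{FIN}(\mathbf M)$.

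The required lister chooses $r\ge1$ with probability $2^{-r}$, finds $m_r\ge1$ with $q(m_r)\ge2^r$, and runs this procedure for $m_r$. Each $r$ contributes at least $1/4$ to the expectation. ∎

We turn to arbitrary oracles. The next lemma refines the pigeonhole argument of [Fre91] and [FJ95, Theorem 1]. From now on $g\equiv1$, unless stated otherwise.

**Lemma 5** *For every Kolmogorov numbering $\psi$ and every $c\ge1$, there are finitely many $\Sigma_2$ sets such that $\{f_j\mid j\in H\}\in\mathbf{Min}_\psi\mathbf{FIN}$ whenever $H\subseteq\mathrm{INC}_c$ is homogeneous for them.*

PROOF. Choose $b\ge1$ with $\mathrm{MinProg}_\psi(f_j)\le b(j+1)$ for all $j$. The sets
$$P_j=\{p\le b(j+1)\mid\psi_p(0)=j\}$$
are uniformly r.e. and pairwise disjoint. Those with $|j|=n$ have at most $2b\cdot2^n$ elements altogether. So the sets
$$U_k=\{j\mid\mathrm{card}(P_j)\ge2b\cdot4^k\}$$
satisfy the hypothesis of Lemma 2.

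Apply that lemma to $\varphi$, with $\beta_j=f_j$. For $j\in U_k$ we have $j\ge1$ and
$$\kappa(j)+1\le2^{|j|-k+d}\le2^{d+1-k}j.$$
Hence $U_k\cap\mathrm{INC}_c=\emptyset$ for large $k$. So there is an $m$ with $\mathrm{card}(P_j)\le m$ for all $j\in\mathrm{INC}_c$.

Let $p(j,0),p(j,1),\ldots$ enumerate $P_j$ without repetition, effectively in $j$. For $l,l'<m$ consider the $\Sigma_2$ sets
$$S_l=\{j\mid p(j,l)\text{ is defined and }\psi_{p(j,l)}\ne f_j\},$$
$$T_{l,l'}=\{j\mid p(j,l)\text{ and }p(j,l')\text{ are defined and }p(j,l)\le p(j,l')\}.$$
For $j\in\mathrm{INC}_c$, membership in these sets determines which $p(j,l)$ exist, how they are ordered, and which of them compute $f_j$. So for a homogeneous $H\subseteq\mathrm{INC}_c$ there is a single $l$ with $p(j,l)=\mathrm{MinProg}_\psi(f_j)$ for all $j\in H$. The machine reads $j=f(0)$, waits for $p(j,l)$, and outputs it. ∎

**Theorem 4** *For every Kolmogorov numbering $\psi$ there is a co-r.e. set $L$ such that $\{\psi_i\mid i\in L\}$ is an infinite class in $\mathbf{Min}_\psi\mathbf{FIN}$. In particular, $K$ lists such a class.*

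PROOF. Let $H$ be an infinite $\Sigma_2$ set and let $S$ be a $\Sigma_2$ set. Either $H\cap S$ is infinite, or $H-S$ differs finitely from $H$. In both cases $H$ has an infinite $\Sigma_2$ subset homogeneous for $S$.

Start from $\mathrm{INC}_2$ and apply this in turn to each set from Lemma 5. We obtain an infinite $\Sigma_2$ set $H$ with $\{f_j\mid j\in H\}\in\mathbf{Min}_\psi\mathbf{FIN}$.

Write $H=\{j\mid(\exists y)(\forall z)\,T(j,y,z)\}$ with $T$ recursive, and let $\langle\cdot,\cdot\rangle$ be a recursive pairing bijection. By padding, there is a strictly increasing recursive $h$ with $\psi_{h(\langle j,y\rangle)}=f_j$. The set $L=\{h(\langle j,y\rangle)\mid(\forall z)\,T(j,y,z)\}$ is as required. ∎

**Corollary 1** *Let $A$ be Martin-Löf random and let $\mathbf I\in\{\mathbf{FIN},\mathbf{CoLearn}\}$.*

*(a) If $\psi$ is a Kolmogorov numbering, then $A$ lists an infinite class in $\mathbf{Min}_\psi\mathbf I$ iff $K\le_TA$.*

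*(b) For every unbounded overhead $g$ there is a numbering $\psi$ with overhead $g$, independent of $A$, such that $A$ lists an infinite class in $\mathbf{Min}_\psi\mathbf I$.*

PROOF. (a) If $K\le_TA$, use Theorem 4.

Conversely, suppose $A$ lists such a class. By Proposition 1 there is a lister $D$ such that $D^A$ is an infinite subset of $\mathrm{MIN}_\psi$. Take $U$ from Lemma 3, and let the integer $b\ge1$ bound the expectation there. As in [BP16], we turn this bound into a test. Put
$$O_n=\{X\mid\mathrm{card}(D^X)\ge b2^n\},\qquad V=\{X\mid D^X\cap U\ne\emptyset\}.$$
By Markov's inequality, $\Pr(O_n-V)\le2^{-n}$. Since $A$ lies in every $O_n-V$, the theorem of Franklin and Ng gives $K\le_TA$.

(b) Choose a recursive sequence $n_1<n_2<\cdots$ with $g(n_r)\ge2^r$. Apply Theorem 2, taking for $a$ the characteristic function of $\{n_1,n_2,\ldots\}$. ∎

Lemma 5 reduces listing to finding homogeneous sets. The next lemma shows that arbitrary $\Sigma_2$ sets can arise in this way.

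**Lemma 6** *For all $\Sigma_2$ sets $S_0,\ldots,S_{m-1}$ there is a Kolmogorov numbering $\psi$ such that, for every $f\in\mathcal R$ and $e=\mathrm{MinProg}_\varphi(f)$,*
$$\mathrm{MinProg}_\psi(f)=2^me+v(e),\qquad\text{where }v(e)=\sum_{i<m,\ e\in S_i}2^i.$$

PROOF. The relation $v(e)>r$ is $\Sigma_2$. Indeed, it says that $e\in\bigcap_{i\in I}S_i$ for some $I\subseteq\{0,\ldots,m-1\}$ with $\sum_{i\in I}2^i>r$. So there is a recursive $T$ with
$$v(e)\le r\iff(\forall y)(\exists z)\,T(e,r,y,z).$$
For $r<2^m-1$, let $\psi_{2^me+r}(y)=\varphi_e(y)$ if $(\exists z)\,T(e,r,y,z)$, and let it be undefined otherwise. For $r=2^m-1$, let $\psi_{2^me+r}=\varphi_e$. This last clause makes $\psi$ a Kolmogorov numbering.

For $f\in\mathcal R$ and $r<2^m$, we have $\psi_{2^me+r}=f$ iff $\varphi_e=f$ and $r\ge v(e)$. The formula follows. ∎

**Theorem 5** *Let $A$ be any oracle and let $\mathbf I\in\{\mathbf{FIN},\mathbf{CoLearn}\}$.*

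*(a) $A$ lists an infinite class in $\mathbf{Min}_\psi\mathbf I$ for some Kolmogorov numbering $\psi$ iff, for some $c$, $A$ computes an infinite subset of $\mathrm{INC}_c$.*

*(b) For every Kolmogorov numbering $\psi$, $A$ lists an infinite class in $\mathbf{Min}_\psi\mathbf I$, iff the following holds for some $c$: given any finitely many $\Sigma_2$ sets, $A$ computes an infinite subset of $\mathrm{INC}_c$ which is homogeneous for them.*

PROOF. We first note that for each Kolmogorov numbering $\psi$ there is a $c$ with $\mathrm{MIN}_\psi\subseteq\mathrm{INC}_c$. To see this, reduce the numbering $\eta_i=\psi_{\varphi_i(0)}$ to $\psi$ by an $h$ with $h(i)\le c(i+1)$. Since $\psi_{h(\kappa(p))}=\psi_p$, every $p\in\mathrm{MIN}_\psi$ satisfies $p\le c(\kappa(p)+1)$.

Also, if $A$ lists an infinite class in $\mathbf{Min}_\psi\mathbf{CoLearn}$, then by Proposition 1 the minimal programs of its members form an infinite $A$-r.e. set. Recall that every such set has an infinite $A$-recursive subset.

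(a) The forward direction follows from these two remarks. Conversely, let $H\subseteq\mathrm{INC}_c$ be infinite and $A$-recursive. Put $\psi_{2j}=f_j$ and $\psi_{2c(i+1)+1}=\varphi_i$, and let all other programs be empty. This is a Kolmogorov numbering. If $j\in H$ and $\varphi_i=f_j$, then $i\ge\kappa(j)$, so $2c(i+1)+1>2j$. Hence $\mathrm{MinProg}_\psi(f_j)=2j$ for $j\in H$, and $\{f_j\mid j\in H\}\in\mathbf{Min}_\psi\mathbf{FIN}$.

(b) The backward direction is Lemma 5. For the forward direction, fix $c$ with $\mathrm{MIN}_\varphi\subseteq\mathrm{INC}_c$. Given $S_0,\ldots,S_{m-1}$, take $\psi$ from Lemma 6. Then $A$ enumerates an infinite set of numbers of the form $2^me+v(e)$ with $e\in\mathrm{MIN}_\varphi$. Infinitely many of them have the same remainder modulo $2^m$. The corresponding numbers $e$ form an infinite $A$-r.e. subset of $\mathrm{INC}_c$ which is homogeneous for $S_0,\ldots,S_{m-1}$. ∎

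Applying Theorem 1 to the numbering built in part (a) gives a statement about incompressible numbers alone. For every $c$ and every lister $D$,
$$\mathrm E[\,\mathrm{card}(D^X);\ D^X\subseteq\mathrm{INC}_c\,]<\infty.$$

Known basis theorems now show that the randomness assumption in Corollary 1(a) cannot be dropped.

**Corollary 2** *For every Kolmogorov numbering $\psi$ and every nonrecursive set $B$, some oracle lists an infinite class in $\mathbf{Min}_\psi\mathbf{FIN}$ without computing $B$.*

PROOF. Every set of positive lower density has an infinite subset which does not compute $B$ [HLL23, Theorem 1.1]. Take such a subset $H$ of $\mathrm{INC}_2$. In every finite partition of such an $H$, some part has an infinite subset which does not compute $B$ ([DJ09]; see [HLL23, Corollary 2.2]). Partition $H$ according to membership in the sets of Lemma 5, and apply that lemma to the resulting subset. ∎

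Finally we consider identification in the limit. In one Kolmogorov numbering the r.e. class of all constant functions lies in $\mathbf{Min}_\psi\mathbf{Ex}$ ([Fre91]; see [FJ95, Theorem 4]). Other Kolmogorov numberings behave quite differently. The proof relativizes Post's simple and hypersimple sets [Pos44] and uses the majority argument of [LMSS56].

**Theorem 6** *There is a Kolmogorov numbering $\psi$ with the following properties.*

*(a) If $A\le_TK$ and $A$ lists an infinite class in $\mathbf{Min}_\psi\mathbf{Ex}$, then $K\le_TA$.*

*(b) The oracles which list an infinite class in $\mathbf{Min}_\psi\mathbf{Ex}$ form a set of measure $0$.*

PROOF. We define two $\Sigma_2$ sets $S_0,S_1$ and take $\psi$ from Lemma 6.

Let $t(n)$ be the first stage at which all members of $K$ up to $n$ have been enumerated. For each $i$, put into $S_0$ the first number greater than $t(i)$, if any, to appear in the $i$-th $K$-r.e. set. Then $S_0$ is $\Sigma_2$ and meets every infinite $\Sigma_2$ set. It has at most $n$ elements $\le t(n)$.

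Let $\gamma(x)=1+\max(\{x\}\cup\{\varphi_i(x)\mid i\le x,\ \varphi_i(x)\text{ defined}\})$. This function is $K$-recursive and eventually exceeds every recursive function. Put $d_0=0$ and $d_{n+1}=\gamma(d_n)$. Let $Z$ be hypersimple relative to $K$. Thus $Z$ is a coinfinite $\Sigma_2$ set, and there is no $K$-recursive sequence of disjoint finite intervals each of which meets $N-Z$. Put
$$S_1=\bigcup_{n\in Z}[d_n,d_{n+1}).$$

Fix a lister $W$ and a machine $\mathbf M$. Call $X$ *good* if $\mathcal C^X$ is an infinite subset of $\mathbf{Min}_\psi\mathbf{Ex}(\mathbf M)$. For good $X$ let $P^X=\{\mathrm{MinProg}_\varphi(f)\mid f\in\mathcal C^X\}$. We make two observations.

First, for $i\in\{0,1\}$ there are sets $V_i^X$, uniformly r.e. in $X\oplus K$, with $V_i^X=P^X-S_i$ for every good $X$. For each $j\in W^X$, use $K$ to search for a defined initial segment of $\varphi_j$ on which $\mathbf M$ outputs a number $p$, such that $\mathbf M$ also outputs $p$ on every longer defined initial segment. If the binary digit of $p$ with value $2^i$ is $0$, enumerate $\lfloor p/4\rfloor$. Lemma 6 shows that this is correct.

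Second, call two $\varphi$-programs *inconsistent* if they converge to different values at some argument. This relation is r.e. For good $X$, the set $W^X$ contains arbitrarily many pairwise inconsistent programs. If it contains $n$ of them below $y$, then $P^X$ has at least $n$ elements below $y$.

(a) Let $A\le_TK$ be good. The set $P^A-S_0$ is $\Sigma_2$ and misses $S_0$, so it has some finite cardinality $r$. Given $n$, use $A$ to find $y$ such that $W^A$ contains $n+r+1$ pairwise inconsistent programs below $y$. Then $S_0$ has at least $n+1$ elements below $y$, so $y>t(n)$. Hence $K\le_TA$.

(b) It suffices to show that the good oracles have measure $0$, for each $W$ and $\mathbf M$. Suppose not. Then one of the sets
$$G_\infty=\{X\text{ good}\mid P^X-S_1\text{ is infinite}\},\qquad G_r=\{X\text{ good}\mid\mathrm{card}(P^X-S_1)\le r\}$$
has positive measure. By the Lebesgue density theorem, after building a finite oracle prefix into $W$, we may assume that its measure exceeds $1/2$.

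*Case 1:* $\Pr(G_\infty)>1/2$.

Given $n$, use $K$ to search for $n'>n$ such that $V_1^X$ meets $[d_n,d_{n'})$ with probability greater than $1/2$. This condition is $K$-r.e., and it holds for large $n'$. Some $X\in G_\infty$ lies in the event found. So $[d_n,d_{n'})\not\subseteq S_1$, and $[n,n')$ meets $N-Z$. Repeating the search from $n'$, and so on, contradicts the choice of $Z$.

*Case 2:* $\Pr(G_r)>1/2$ for some $r\in N$.

Given $x$, search for $y$ such that, with probability greater than $1/2$, $W^X$ contains $x+r+1$ pairwise inconsistent programs below $y$. This search needs no oracle and always succeeds, so it defines a recursive function $q(x)=y$. Some $X\in G_r$ lies in the event found. Hence $S_1$ has at least $x+1$ elements below $q(x)$, and so meets $[x,q(x))$.

For large $n\notin Z$, however, the interval $[d_n,q(d_n))$ is contained in $[d_n,d_{n+1})$, which is disjoint from $S_1$. This is a contradiction. ∎
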